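# Degree Protects Graph Neural Networks for (Only) Three Layers: Tight Generalisation Bounds under Planted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for graph neural networks based on transductive Rademacher complexity (TRC) grow exponentially with depth. It is unclear how much of this growth is real on a random graph, where every layer averages over many neighbours. We determine the TRC of norm-bounded ReLU graph convolutional networks, up to logarithmic factors, under the planted model of Esser, Vankadara and Ghoshdastidar. Let $\Delta$ be the average degree, $\lambda$ the community strength, $\gamma$ the alignment of graph and features, $\omega$ the weight bound and $K$ the depth. With $m$ labels, the TRC is of order $\min\{1,\sqrt{N/m}\}$, where
$$N=1+\sqrt{G/\Delta}+G^2/\Delta^3,\qquad G=\gamma(\lambda\omega)^K .$$
Exponential growth is therefore unavoidable, its base is $\lambda\omega$, and only three convolutions contribute a factor $\Delta^{-1/2}$. We show that $N$ is also the label complexity of the class for arbitrary learners. Finally, we identify the depth at which the worst-case generalisation gap on the planted labels jumps from $o(1)$ to $1-o(1)$.

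## 1 Introduction

Graph neural networks (GNNs) are commonly trained on a few labelled nodes and evaluated on the rest of the same graph. Esser et al. (2021) proposed to explain their generalisation by computing the TRC under a planted model, in which the communities of the graph and the clusters of the features may be misaligned. Their upper bound grows exponentially with depth and increases with alignment. They leave the true dependence on depth open, and they regard the effect of alignment as counterintuitive. We determine how far their bound can be improved in each parameter.

**Learning-theoretic bounds for GNNs.** For the degree normalised operator $S$ and edge probabilities $p>q$, the depth factor in Theorem 2 of Esser et al. (2021) is $(2\omega\sqrt{p/q})^K$. Under spectral constraints on the weights, Martirosyan et al. (2026) remove the dependence on $\|S\|_\infty$ and retain the product of weight norms. Park et al. (2026) give optimal transport bounds that involve the second eigenvalue of $S$. Lower bounds are known for one hidden layer (Lv, 2021) and for worst-case instances of graph-level prediction (Ju et al., 2023). Ayday et al. (2026) survey the area. We know of no matching bounds for deep, non-linear, norm-bounded GNNs on a planted graph.

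**Oversmoothing and large graph limits.** Oono and Suzuki (2020) show that each layer multiplies the non-trivial part of the signal by at most the weight norm times the second eigenvalue. The base $\lambda\omega$ goes back to this observation. Epping et al. (2024) show that large random weights can avoid oversmoothing. Keriven (2022) and Wu et al. (2023) quantify the denoising effect of linear convolutions on random graphs, and Keriven and Viegas (2026) study generalisation through the large graph limit. The capacity that we identify comes from the fluctuations around that limit.

**Contributions and paper structure.** Section 2 fixes the setting. Our results are the following.

1) In Section 3.1 we prove upper and lower bounds on the TRC that match up to logarithmic factors, simultaneously in depth, degree, alignment and number of labels.

2) In Section 3.2 we show that no other complexity measure or learning algorithm can improve the resulting number of labels.

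3) In Section 4 we construct networks that fit the planted labels on the training set and misclassify almost all other nodes. They exist essentially as soon as the upper bound stops excluding them.

We conclude in Section 5. The appendix contains all proofs.

## 2 Statistical Framework

### 2.1 Transductive Learning with GNNs

**Hypothesis class.** Let $A$ be the adjacency matrix, $D$ the degree matrix and $X\in\mathbb R^{n\times d}$ the feature matrix. We use $S=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ (Kipf and Welling, 2017) and $\phi=\mathrm{ReLU}$. A network computes
$$H_0=X,\qquad H_k=\phi(\mathbf 1b_k^\top+SH_{k-1}W_k)\quad(k<K),\qquad o=b_K\mathbf 1+SH_{K-1}W_K\in\mathbb R^n .$$
The hidden widths are arbitrary. As in Esser et al. (2021), $\|b_k\|_1\le\beta$ and every absolute row sum of $W_k$ is at most $\omega$. All results also hold if column sums are constrained instead. With $\psi$ denoting clipping to $[-1,1]$, the class $\mathcal H$ consists of all soft predictions $h=\psi(o)$.

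**Errors and complexity.** Fix labels $Y\in\{\pm1\}^n$. The training set $T$ is a uniformly random set of $m\le n/2$ nodes. We write $\widehat{\mathcal L}_m(h)$ and $\mathcal L_n(h)$ for the average margin loss $\min\{1,1-Y_ih_i\}$ over $T$ and over all nodes. We write $\mathcal L_u(h)$ for the classification error outside $T$.

Let $\sigma_1,\dots,\sigma_n$ be independent, equal to each of $\pm1$ with probability $p_0=m(n-m)/n^2$, and zero otherwise. The TRC is
$$\mathfrak R_{m,n}(\mathcal H)=\Big(\frac1m+\frac1{n-m}\Big)\,\mathbb E\sup_{h\in\mathcal H}\sigma^\top h .$$
The bound and the contraction lemma of El-Yaniv and Pechyony (2009) give, with probability $1-t$ and for all $h\in\mathcal H$,
$$\mathcal L_u(h)\le\widehat{\mathcal L}_m(h)+\mathfrak R_{m,n}(\mathcal H)+O\Big(\sqrt{\ln(e/t)/m}\Big).\tag{1}$$

### 2.2 Planted Model

Let $y,z\in\{\pm1\}^n$ be balanced. Edges appear independently, with probability $p$ if $y_i=y_j$ and $q<p$ otherwise. Independently of the graph, the rows of $X$ are independent with laws $\mathcal N(z_i\mu,\sigma_0^2I)$. Put
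$$\Delta=\frac{n(p+q)}2,\qquad \lambda=\frac{p-q}{p+q},\qquad \gamma=\frac{|y^\top z|}{n}.$$
Throughout, we fix an arbitrarily small $\delta\in(0,\frac12]$ and assume
$$\Delta\ge n^\delta,\quad p\le1-\delta,\quad \lambda\in[\delta,1-\delta],\quad \omega,\beta,\|\mu\|_\infty\in[\delta,\tfrac1\delta],\quad d,\sigma_0\le\tfrac1\delta,\quad \frac{10}\delta\le K\le\frac{\gamma\sqrt\Delta}{\ln n}.$$
Constants $c,C>0$ depend only on $\delta$. All theorems hold with probability $1-o(1)$ over $(A,X)$ as $n\to\infty$.

## 3 Tight Generalisation Bounds under Planted Models

### 3.1 Matching Bounds on TRC

Define the *gain* and the *effective dimension* by
$$G=\gamma(\lambda\omega)^K,\qquad N=1+\sqrt{\frac G\Delta}+\frac{G^2}{\Delta^3}.$$

**Theorem 1 (TRC of GNNs under the planted model).** *For all $1\le m\le n/2$,*
$$(\ln n)^{-C}\min\Big\{1,\sqrt{N/m}\Big\}\ \le\ \mathfrak R_{m,n}(\mathcal H)\ \le\ (\ln n)^{C}\min\Big\{1,\sqrt{N/m}\Big\}.$$

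Until it saturates, the TRC passes through three regimes.

| Gain | TRC, up to logarithms |
|---|---|
| $G\le\Delta$ | $m^{-1/2}$ |
| $\Delta\le G\le\Delta^{5/3}$ | $(G/\Delta)^{1/4}\,m^{-1/2}$ |
| $G\ge\Delta^{5/3}$ | $G\,\Delta^{-3/2}\,m^{-1/2}$ |

For comparison, the bound of Esser et al. (2021) contains the term $2\beta n^2/(m(n-m))\ge8\beta$, so it does not tend to zero. Inserting the contraction rate of Oono and Suzuki (2020) into a norm-based bound would suggest the rate $G/\sqrt m$. In the last regime, even that is too large by a factor $\Delta^{3/2}$.

**Role of the degree.** Each convolution shrinks feature noise by about $\Delta^{-1/2}$, so one might expect a factor $\Delta^{-K/2}$. However, the graph creates new noise from the community signal, which reaches the last layers with amplitude $G$.

One convolution reveals the fraction of each node's neighbours that lie in its own community. This fraction fluctuates on the scale $\Delta^{-1/2}$. A second convolution reveals the histogram of these fractions over each neighbourhood. The histogram identifies the node, at the price of another factor $\Delta^{-1/2}$. The output must then pass through a third convolution. The lower bound implements this construction, and the upper bound shows that no other use of the $K$ layers does better.

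**Influence of the alignment.** Alignment enters only through $G$. It is the initial amplitude of the one non-constant signal that loses just a constant factor per layer. More alignment therefore means more capacity, which agrees in direction with the experiments of Esser et al. (2021). The dependence is at most linear, whereas their bound is quadratic in $|y^\top z|$.

### 3.2 A Lower Bound for Every Learner

A large TRC could be a weakness of the complexity measure. The next result excludes this.

**Theorem 2 (Label complexity).**

*(a) If $m\ge N(\ln n)^C$, then for every $Y$, empirical risk minimisation over $\mathcal H$ has expected test error at most $\inf_{h\in\mathcal H}\mathcal L_n(h)+o(1)$.*

*(b) If $m\le\min\{N,n\}/(\ln n)^C$, there is a distribution of labellings $Y$ with $\mathbb E\inf_{h\in\mathcal H}\mathcal L_n(h)=o(1)$ on which every learner has expected test error at least $\frac12-o(1)$. The learner may know $A$, $X$ and the distribution, and may choose its $m$ labelled nodes adaptively.*

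## 4 Influence of Depth on the Generalisation Gap

The labellings in Theorem 2(b) are chosen to be hard. For the planted labels $Y=y$, define
$$\mathrm{Gap}=\mathbb E_T\sup_{h\in\mathcal H}\big(\mathcal L_u(h)-\widehat{\mathcal L}_m(h)\big).$$

**Theorem 3 (Overfitting the planted labels).** *If $G\ge\Delta^{3/2}\sqrt m\,(\ln n)^C$, then $\mathrm{Gap}\ge1-Cm/n$.*

**Corollary 1 (Critical depth).** *Suppose $\lambda\omega\ge1+\delta$ and $\Delta^{1/3}\le m=o(n)$, and let*
$$K^*=\frac{\ln(\Delta^{3/2}\sqrt m/\gamma)}{\ln(\lambda\omega)}.$$
*Then $\mathrm{Gap}\le o(1)$ for $K\le K^*-C\ln\ln n$, and $\mathrm{Gap}=1-o(1)$ for $K\ge K^*+C\ln\ln n$.*

The critical depth is of order $\ln n$, while the transition takes $O(\ln\ln n)$ layers. If $\lambda\omega\le1$, there is no transition: by Theorem 1, the TRC is $m^{-1/2}$ up to logarithms at every admissible depth.

## 5 Conclusion

Under the planted model, TRC gives the correct number of labels for deep norm-bounded GNNs, once it is evaluated sharply. The exponential dependence on depth can be reduced to $(\lambda\omega)^K$ and divided by $\Delta^{3/2}$, and no further.

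Our results concern the whole class at unrestricted width, and do not say which network gradient descent selects. The powers of $\ln n$ depend on $\delta$ and are not optimised. Polylogarithmic degrees and alignment below $K\ln n/\sqrt\Delta$ are not covered.

# Appendix

Appendix A fixes notation and Appendix B collects the tools. Appendices C and D prove the two halves of Theorem 1. Appendices E and F prove the remaining results.

## A Notation

We take $n$ large. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(\ln n)^Cb$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$. Put
$$\varepsilon=\Delta^{-1/2},\qquad\eta=\varepsilon\sqrt{\ln n},\qquad\|v\|_n=\|v\|_2/\sqrt n .$$
Our assumptions give $K\eta=o(\gamma)$. Scalar functions act entrywise, and $\mathrm{ac}$ denotes the absolutely convex hull.

Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(\mathbf 1,y)$, and let $\Pi^\perp=I-\Pi$. Define $\mathrm{osc}(v)=\max\{|v_i-v_{i'}|:y_i=y_{i'}\}$. Then
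$$\|\Pi^\perp v\|_\infty\le\mathrm{osc}(v),\qquad \|v\|_\infty\le\mathrm{osc}(v)+2\|v\|_n.$$

Let $d_i=D_{ii}+1$, $r_i=\sqrt{\Delta/d_i}$, $R=\mathrm{diag}(r)$, $P=(D+I)^{-1}(A+I)$ and $u=Py$. The matrix $P$ is stochastic and $RS=PR$. By homogeneity of $\phi$,
$$RH_k=\phi\big(rb_k^\top+P(RH_{k-1})W_k\big),\qquad Ro=b_Kr+P(RH_{K-1})W_K.\tag{2}$$
We use the compact, absolutely convex sets
$$\mathcal Q=\{sy+t\mathbf 1:|s|,|t|\le1\},\qquad\mathcal F=\mathcal Q+\mathrm{ac}\,\phi(P\mathcal Q),\qquad\mathcal T=\mathcal Q+\mathrm{ac}\,\phi(P\mathcal F).$$
They satisfy $\mathcal Q\subset\mathcal F\subset\mathcal T$, and $\Pi v\in\|v\|_n\mathcal Q$ for every $v$.

Let $J_\pm=\pm\lambda+[-\varepsilon\ln n,\varepsilon\ln n]$. The *$k$-grid* cuts each of $J_\pm$ into $k$ equal cells. Its $2k+2$ *hats* are the piecewise linear nodal basis functions on $J_+\cup J_-$.

## B Concentration Bounds and Complexity Calculus

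### B.1 The typical graph

**Lemma 1.** *With probability $1-o(1)$ the following hold.*

*(a) $\|r-\mathbf 1\|_\infty\le C\eta$ and $\|u-\lambda y\|_\infty\le C\eta$. For any two nodes in the same community, between $c\Delta$ and $C\Delta$ other nodes are adjacent to exactly one of them.*

*(b) $\|P\Pi^\perp\|_2\le C\varepsilon$ and $\|S-(\mathbf 1\mathbf 1^\top+\lambda yy^\top)/n\|_2\le C\eta$.*

*(c) For each interval $I$ of length $|I|\ge\varepsilon^2$, the number of $j$ with $u_j\in I$ is at most $C\Delta|I|/\varepsilon$ in any closed neighbourhood, and at most $Cn|I|/\varepsilon$ in total.*

*(d) Column $j$ of $RX$, denoted $x$, satisfies $\|x\|_n\le C$, $|\mathbf 1^\top x|\le C\eta n$ and $|y^\top x-\mu_jy^\top z|\le C\eta n$.*

*Proof.* Part (a) is Bernstein's inequality with a union bound, using $p\le1-\delta$ for the last claim. Part (d) follows from (a) and Gaussian tail bounds.

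For (b), we use Lei and Rinaldo (2015, Theorem 5.2). For independent edges with probabilities at most $p$, where $np\ge\ln n$, it gives $\|A-\mathbb EA\|_2\le C\sqrt{np}$ with probability at least $1-1/n$. Combine this with (a) and $\mathbb EA=\Delta(\mathbf 1\mathbf 1^\top+\lambda yy^\top)/n-pI$.

For (c), fix a node $i$, a community, and an interval $I$ from a partition of $[-1,1]$ into intervals of length at most $\varepsilon^2$. Condition on the edges at $i$ and on all edges inside the communities. For $j\ne i$ in the chosen community,
$$u_j=y_j\frac{a_j-x_j}{a_j+x_j},$$
where the inside degree $a_j$, including the loop, is fixed. The cross degrees $x_j$ are independent shifted binomials whose atoms have mass at most $C\varepsilon$.

With probability $1-o(1)$, all inside and cross degrees lie in $[c\Delta,C\Delta]$. In that range, $u_j\in I$ confines $x_j$ to $O(1)$ values. Chernoff's bound therefore gives at most $C\sqrt\Delta$ such neighbours of $i$, except with negligible probability. A union bound and a covering of general intervals prove the first claim. Summing it over $i$ proves the second. ∎

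From now on we work on this event. In particular, all $u_j$ lie in $J_+\cup J_-$.

### B.2 Switching two nodes

We resample the neighbourhoods of two nodes, a device familiar from random regular graphs (see Cook, 2017). Fix $i\ne i'$ with $y_i=y_{i'}$. Let $\mathcal G$ record the edges not touching $i,i'$, the entry $A_{ii'}$, and the sums $A_{ij}+A_{i'j}$ for $j\ne i,i'$. Let $M$ be the set of $j$ for which this sum is one.

Given $\mathcal G$, the variables $\xi_j=A_{ij}-A_{i'j}$, $j\in M$, are independent uniform signs. Moreover, $\mathcal G$ determines $d_j$ and $u_j$ for all $j\ne i,i'$.

For every vector $w$ we have
$$d_i(Pw)_i-d_{i'}(Pw)_{i'}=\sum_{j\in M}\xi_jw_j+(1-A_{ii'})(w_i-w_{i'}).$$
By Lemma 1(a), this gives
$$(Pw)_i-(Pw)_{i'}=\frac1{d_i}\sum_{j\in M}\xi_jw_j+O\big(\eta|(Pw)_{i'}|+\varepsilon^2\|w\|_\infty\big).\tag{3}$$
In the tail bounds below we condition only on $\mathcal G$, and intersect with the event of Lemma 1 afterwards.

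**Lemma 2.** *Let $1\le k\le\lceil1/\varepsilon\rceil$, and let $g:\mathbb R\to[-1,1]$ be a fixed function that vanishes outside two cells of the $k$-grid. Except with negligible probability, $\mathrm{osc}(Pg(u))\lesssim\varepsilon/\sqrt k$.*

*Proof.* Apply (3) with $w=g(u)$. The coefficients $w_j$, $j\in M$, are determined by $\mathcal G$. By Lemma 1(c), only $\tilde O(\Delta/k)$ of them are non-zero. Hoeffding's inequality bounds the first term by $\tilde O(\varepsilon/\sqrt k)$, and the error term is $\tilde O(\varepsilon/k+\varepsilon^2)$. Take a union bound over pairs. ∎

### B.3 Complexity calculus

For $\mathcal A\subset\mathbb R^n$, let $\mathsf H(\mathcal A,\alpha)$ be the logarithm of its sup-norm covering number at radius $\alpha$. Requiring the centres to lie in $\mathcal A$ changes $\alpha$ by at most a factor two, which never matters below. With independent uniform signs $\xi_i$, put
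$$\rho(\mathcal A)=\max_{\emptyset\ne U\subset[n]}|U|^{-1/2}\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_{i\in U}\xi_ia_i\Big| .$$

**Lemma 3.**

*(a) $\rho$ is subadditive, invariant under $\mathrm{ac}$, and at least $\sup_a\|a\|_\infty$. Also $\mathfrak R_{m,n}(\mathcal A)\le3\rho(\mathcal A)/\sqrt m$.*

*(b) For finite $\mathcal A$, $\rho(\mathcal A)\le\max_a\|a\|_\infty\sqrt{2\ln(2|\mathcal A|)}$.*

*(c) $\mathsf H(\mathcal A,\alpha)\lesssim(\rho(\mathcal A)/\alpha)^2$.*

*(d) If $\mathcal A\subset[-b,b]^n$ and $\mathsf H(\mathcal A,\alpha)\le(B/\alpha)^2$ for $\alpha\le b$, then $\rho(\mathcal A)\lesssim B+b$.*

*Proof.* The first claims of (a) follow from the definition. For the last, condition on the support of $\sigma$, whose expected size is at most $2m$. Part (b) is Massart's lemma. For (d), chain along the scales $b2^{-\nu}$ down to $b/n$ and apply (b) to each link.

For (c) we argue as Srebro et al. (2010). A subset of $[-b,b]^n$ with fat-shattering dimension $f$ at scale $\alpha/4$ satisfies $\mathsf H\le C(1+f)\ln^2(enb/\alpha)$ for $\alpha\le b$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Take $b=\rho$. A shattered set gives $f\alpha/4\le\rho\sqrt f$, which proves (c) for $\rho/n\le\alpha\le\rho$. For smaller $\alpha$ use $\mathsf H\le n\ln(3\rho/\alpha)$. For larger $\alpha$ one ball suffices. ∎

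## C Proof of Theorem 1: Upper Bound

### C.1 Reduction to a bounded number of layers

Let $e_0=\varepsilon^2(r-\mathbf 1)$, so that $\|e_0\|_\infty\lesssim\varepsilon^3$. For $l\le l_0:=\lceil8/\delta\rceil$ define
$$\mathcal U_0=\mathcal Q,\qquad\mathcal A_l=P\mathcal U_l+[-1,1]e_0,\qquad\mathcal U_{l+1}=\mathcal Q+\mathrm{ac}\,\phi(\mathcal A_l).$$
These sets are absolutely convex and bounded by $C$ in sup norm. Also $P\mathcal Q\subset\mathcal A_l$ and $P\mathcal F\subset\mathcal A_1$.

**Lemma 4.** *Suppose $G\le n^2$, and let $B=C(G+\Delta)$. For every network, $Ro$ is within $1/n$ in sup norm of $\mathbb R\mathbf 1+B\mathcal A_{l_0}$.*

*Proof.* Extend any seminorm on $\mathbb R^n$ to matrices by summing over columns. Right multiplication by $W_k$ then increases it by a factor of at most $\omega$. If column sums are constrained, take the maximum over columns instead.

*Early layers.* Let $\|v\|_*=|y^\top v|/n+\|\Pi^\perp v\|_n$. For $v=t\mathbf 1+sy+\Pi^\perp v$, Lemma 1 gives
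$$Pv+br=(t+b)\mathbf 1+s\lambda y+w,\qquad\|w\|_n\le C\eta(\|v\|_*+|b|).$$
The vector $\phi((t+b)\mathbf 1+s\lambda y)$ lies in $V$, and its $y$-coefficient is at most $\lambda|s|$ in modulus. Therefore
$$\|\phi(Pv+br)\|_*\le\lambda|s|+C\eta(\|v\|_*+|b|).$$
With (2) and Lemma 1(d), this yields $\|RH_1\|_*\le C\gamma$ and
$$\|RH_{k+1}\|_*\le\omega(\lambda+C\eta)\|RH_k\|_*+C\eta.$$
Since $K\eta=o(\gamma)$, we obtain $\|RH_k\|_*\le C(G+1)$ for $1\le k<K$.

*Last layers.* Let $\|v\|_{(l)}$ be the infimum of all $B'$ such that
$$v\in\mathbb R\mathbf 1+B'\mathcal U_l+\{e\perp V:\|e\|_n\le B'\varepsilon^l\}.$$
This is a seminorm, and $\|v\|_{(0)}\le\|v\|_*$. For $B'>\|v\|_{(l)}+\Delta|b|$ we can write
$$Pv+br=t\mathbf 1+B'a+Pe,\qquad a\in\mathcal A_l,\quad\|Pe\|_n\le CB'\varepsilon^{l+1}.\tag{4}$$
Clipping $t$ to $[-CB',CB']$ changes $\phi(t\mathbf 1+B'a)$ only by a multiple of $\mathbf 1$. That vector therefore lies in $\mathbb R\mathbf 1+CB'\mathcal U_{l+1}$. Restoring $Pe$ adds a vector $e'$ with $\|e'\|_n\le CB'\varepsilon^{l+1}$, and $\Pi e'\in CB'\mathcal Q$. Hence
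$$\|\phi(Pv+br)\|_{(l+1)}\le C(\|v\|_{(l)}+\Delta|b|).$$
Apply this $l_0$ times, starting from layer $K-1-l_0\ge1$, and use (4) for the output. The sup-norm error is at most $C\sqrt n\,B\varepsilon^{l_0}\le1/n$. ∎

### C.2 Functions of the neighbour fractions

Put $E(\alpha)=1+(\varepsilon^2/\alpha)^{1/2}+(\varepsilon^3/\alpha)^2$.

**Lemma 5.** *With probability $1-o(1)$, every element of $P\mathcal F$ is within $\tilde O(\varepsilon^2)$ of $\mathrm{span}(\mathbf 1,u)$ in sup norm, and $\mathsf H(P\mathcal F,\alpha)\lesssim E(\alpha)$.*

*Proof.* The entries of $u$ lie in the fixed set $\mathcal X$ of fractions in $[-1,1]$ with denominator at most $n$. It has $O(n^2)$ elements. On $\mathcal X$, a hinge with knot in $[-1,1]$ is a convex combination of hinges with knots in $\mathcal X$. Using also $\phi(x)=x+\phi(-x)$, we get
$$\mathcal F\subset C\,\mathrm{ac}\{\mathbf 1,\ y,\ \phi(u-x\mathbf 1):x\in\mathcal X\}.$$
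We will therefore need Lemma 2 for only polynomially many functions.

The difference $\phi(u-x\mathbf 1)-\phi(\lambda y-x\mathbf 1)$ is a fixed function of $u$ of size $\tilde O(\varepsilon)$. By Lemma 2 with $k=1$, its image under $P$ is within $\tilde O(\varepsilon^2)$ of $\tilde O(\varepsilon)\mathcal Q$. Since $y=u/\lambda+\tilde O(\varepsilon)$ and $PV=\mathrm{span}(\mathbf 1,u)$, the first claim follows.

A hinge differs from its interpolant on the $k$-grid in at most one cell, and by $\tilde O(\varepsilon/k)$. Let $V_k$ be spanned by $V$ and the vectors $Pg(u)$, where $g$ is a hat. Lemmas 2 and 3(a,b) give
$$P\mathcal F\subset V_k+\mathcal R,\qquad\dim V_k\le2k+4,\quad\rho(\mathcal R)\lesssim\varepsilon^2k^{-3/2}.$$
The $V_k$-components are bounded by $C$ in sup norm. A volume bound and Lemma 3(c) yield
$$\mathsf H(P\mathcal F,\alpha)\lesssim k\ln(2+1/\alpha)+\varepsilon^4k^{-3}\alpha^{-2}.$$
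Choose $k=\lceil\min\{1/\varepsilon,(\varepsilon^2/\alpha)^{1/2}\}\rceil$. ∎

### C.3 Further layers add complexity $\varepsilon^3$

**Proposition 1.** *With probability $1-o(1)$, the following hold for every $l\le l_0$.*

*$(\mathrm I_l)$ $\mathcal A_l\subset\tilde O(1)\,P\mathcal F+\mathcal R_l$ for a set with $\rho(\mathcal R_l)\lesssim\varepsilon^3$.*

*$(\mathrm S_l)$ Let $\alpha\in[\varepsilon^4,1]$, let $a,a'\in\mathcal A_l$ satisfy $\|a-a'\|_\infty\le\alpha$, and put $w=\phi(a)-\phi(a')$. Whenever $y_i=y_{i'}$,*
$$|(Pw)_i-(Pw)_{i'}|\lesssim\varepsilon\alpha+\varepsilon^2\sqrt\alpha+\varepsilon^2|u_i-u_{i'}|.$$

*Proof.* Statement $(\mathrm I_0)$ is immediate. By Lemmas 3 and 5, $(\mathrm I_l)$ implies
$$\mathsf H(\mathcal A_l,\alpha)\lesssim E(\alpha),\qquad\text{and each }a\in\mathcal A_l\text{ equals }su+t\mathbf 1+\tilde O(\varepsilon^2)\text{ in sup norm}.\tag{5}$$
Here $|s|,|t|\le C$, because $a$ is bounded. Steps 1 and 2 derive $(\mathrm S_l)$ from $(\mathrm I_0),\dots,(\mathrm I_l)$. Step 3 derives $(\mathrm I_{l+1})$.

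*Step 1: switching hardly changes the class.* Call a graph good if it satisfies Lemma 1(a)–(c) and satisfies (5) at all levels up to $l$, with the logarithmic factors already fixed. Fix $i,i'$ and $\mathcal G$. For each of the $O(n^4)$ possible values of $(u_i,u_{i'})$, choose a good *reference graph* compatible with $\mathcal G$ and that value, if one exists.

Compare any good graph compatible with $\mathcal G$ to its reference graph. They have the same vector $u$. An element $a\in\mathcal A_l$ is given by finitely many coefficients in the recursive definition. Evaluating the same coefficients on the reference graph gives a vector $a^*$. We claim that
$$\max_{j\ne i,i'}|a_j-a^*_j|\le\kappa:=(\ln n)^C\big(\varepsilon^2|u_i-u_{i'}|+\varepsilon^4\big).\tag{6}$$

Let $\kappa_\nu$ be the supremum of the left side at level $\nu$. Then $\kappa_0=0$. For $a\in\mathcal A_\nu$, apply (5) in both graphs, and compare at one node of each community other than $i,i'$. The two pairs $(s,t)$ differ by $\tilde O(\varepsilon^2+\kappa_\nu)$. Hence, for all $x,x'\in\{i,i'\}$,
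$$|a_x-a^*_{x'}|\lesssim|u_i-u_{i'}|+\varepsilon^2+\kappa_\nu .$$
Since $\phi$ is 1-Lipschitz and $y_i=y_{i'}$, the same bound holds for elements of $\mathcal U_{\nu+1}$. Outside $\{i,i'\}$, these elements change by at most $\kappa_\nu$.

For $j\ne i,i'$, the entry $(e_0)_j$ is unchanged. Row $j$ of $P$ changes only by redistributing a weight of at most $C\varepsilon^2$ between $i$ and $i'$. Thus
$$\kappa_{\nu+1}\le\kappa_\nu+\tilde O(\varepsilon^2)\big(|u_i-u_{i'}|+\varepsilon^2+\kappa_\nu\big),$$
which proves (6).

*Step 2: concentration on the reference graph.* Let $\alpha_1=\alpha+2\kappa$. Let $\mathcal W$ consist of the restrictions to $M$ of all vectors $\phi(a^*)-\phi(a'^*)$ that are bounded by $\alpha_1$ on $M$. For a fixed reference graph, this set does not depend on the signs $\xi$.

By (5), its entropy at scale $x$ is $\tilde O(E(x))$. The function $x\sqrt{E(x)}$ is increasing, so Lemma 3(d) gives
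$$\rho(\mathcal W)\lesssim\alpha_1+\varepsilon^{1/2}\alpha_1^{3/4}+\varepsilon^3\lesssim\alpha_1+\varepsilon\sqrt{\alpha_1}.$$
By the bounded differences inequality, except with negligible probability,
$$\sup_{w^*\in\mathcal W}\Big|\sum_{j\in M}\xi_jw_j^*\Big|\lesssim\sqrt\Delta\,(\alpha_1+\varepsilon\sqrt{\alpha_1}).$$
Take a union bound over the reference graphs, the dyadic values of $\alpha$ and the pairs $i,i'$.

By (6), the actual $w$ is within $2\kappa$ on $M$ of an element of $\mathcal W$. So (3) gives
$$|(Pw)_i-(Pw)_{i'}|\lesssim\varepsilon\alpha_1+\varepsilon^2\sqrt{\alpha_1}+\kappa.$$
Since $\varepsilon^2\sqrt\kappa\le\kappa$, this is $(\mathrm S_l)$.

*Step 3: chaining.* Choose $\nu^*$ with $\varepsilon^22^{-\nu^*}\in[\varepsilon^4,2\varepsilon^4)$. For $0\le\nu\le\nu^*$, (5) provides an $\varepsilon^22^{-\nu}$-net in $\mathcal A_l$ of log-cardinality $\tilde O(2^\nu)$. Given $a\in\mathcal A_l$, let $a^\nu$ be a nearest point of this net. By (5), assign to $a^0$ a point $a^{-1}\in CP\mathcal Q$ at distance $\tilde O(\varepsilon^2)$. With $w^\nu=\phi(a^\nu)-\phi(a^{\nu-1})$,
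$$P\phi(a)=P\phi(a^{-1})+\sum_{\nu=0}^{\nu^*}Pw^\nu+P\big(\phi(a)-\phi(a^{\nu^*})\big).$$

The first term lies in $CP\mathcal F$. The last term ranges over a set bounded by $2\varepsilon^4$. Its entropy at scales $\alpha\le2\varepsilon^4$ is $\tilde O(E(\alpha))=\tilde O(\varepsilon^6/\alpha^2)$. By Lemma 3(d), this set has $\rho\lesssim\varepsilon^3$.

For a link, apply $(\mathrm S_l)$, after rescaling by a constant if $\nu=0$. For some $L\lesssim1$ and all $i,i'$ in the same community,
$$|(Pw^\nu)_i-(Pw^\nu)_{i'}|\le L\varepsilon^32^{-\nu/2}+L\varepsilon^2|u_i-u_{i'}|.$$
For $x\in J_\pm$, define
$$F(x)=\min_{i':\,y_{i'}=\pm1}\big\{(Pw^\nu)_{i'}+L\varepsilon^2|x-u_{i'}|\big\}.$$
This function is $L\varepsilon^2$-Lipschitz on each interval, and $\|Pw^\nu-F(u)\|_\infty\le L\varepsilon^32^{-\nu/2}$. Split $Pw^\nu$ into three parts.

- The part $Pw^\nu-F(u)$ ranges over a set of log-cardinality $\tilde O(2^\nu)$. By Lemma 3(b), this set has $\rho\lesssim\varepsilon^3$.
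- The part $F(u)-F(\lambda y)$ is given by $L\varepsilon^2$-Lipschitz functions that vanish at the centres of $J_\pm$. These have size $\tilde O(\varepsilon^3)$ and entropy $\tilde O(1+\varepsilon^3/\alpha)$. By Lemma 3(d), again $\rho\lesssim\varepsilon^3$.
- The part $F(\lambda y)=sy+t\mathbf 1$ has $|s|,|t|\lesssim\varepsilon^2$. It equals $P(sy/\lambda+t\mathbf 1)\in P\mathcal F$ plus a multiple of the fixed vector $y-u/\lambda$, of sup norm $\tilde O(\varepsilon^3)$.

Summing the $O(\ln n)$ links gives $P\phi(\mathcal A_l)\subset\tilde O(1)P\mathcal F+\mathcal R$ with $\rho(\mathcal R)\lesssim\varepsilon^3$. Take the absolutely convex hull and add $P\mathcal Q+[-1,1]e_0$. This proves $(\mathrm I_{l+1})$. ∎

### C.4 Main proof

The TRC of a subset of $[-1,1]^n$ is at most 2. This settles the case $G>n^2$, in which $N\ge n$.

Otherwise, by Lemma 4, every element of $\mathcal H$ is within $2/n$ of a vector $\psi(R^{-1}(t\mathbf 1+Ba))$ with $a\in\mathcal A_{l_0}$. Because of the clipping, we may assume $|t|\le CB$. By (5), the entropy of these vectors at scale $\alpha\le1$ is at most
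$$\tilde O\Big(\ln(2+1/\alpha)+(B\varepsilon^2/\alpha)^{1/2}+(B\varepsilon^3/\alpha)^2\Big)=\tilde O(N/\alpha^2).$$
Lemma 3(d) gives $\rho(\mathcal H)\lesssim\sqrt N$, and Lemma 3(a) completes the proof. ∎

## D Proof of Theorem 1: Lower Bound

### D.1 Carrying the communities to the last layers

**Lemma 6.** *Suppose $G\ge\Delta$. For every $v\in c\min\{G,n^3\}\,P\mathcal T$, some admissible network without biases satisfies $\|Ro-v\|_\infty\le n^{-2}$.*

*Proof.* Let $\mathcal B_0$ be the absolutely convex hull of the columns of $RX$, and let $\mathcal B_{k+1}=\mathrm{ac}\,\phi(P\mathcal B_k)$. By (2), every element of $\omega^KP\mathcal B_{K-1}$ equals $Ro$ for a network with column sums at most $\omega$.

To meet the constraint on row sums, unfold this network into a tree. By homogeneity, move the moduli of all convex coefficients to the first layer. Each hidden unit then has a single outgoing weight $\pm\omega$, and the entries of $W_1$ have total modulus at most $\omega$.

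Put $\Lambda=1/(\gamma\lambda^K)$. It suffices to prove $\mathcal T\subset C\Lambda\mathcal B_{K-1}$ up to a negligible error. Note that $G\ge\Delta$ forces $K\ge c\ln n$.

*The second eigenvector.* We have $P=RSR^{-1}$. By Lemma 1(a,b) and the Weyl and Davis–Kahan inequalities, $P$ has an eigenvalue $\tilde\lambda=\lambda+O(\eta)$ with an eigenvector $\tilde y$ such that $\|\tilde y-y\|_n\le C\eta$. Moreover, every $v$ has a linear decomposition
$$v=t\mathbf 1+s\tilde y+e,\qquad|t|+|s|\le C\|v\|_n,\quad\|P^je\|_n\le C(C\eta)^j\|v\|_n.$$
For $v=y$ we get $t=O(\eta)$ and $s=1+O(\eta)$. On the other hand, Lemma 1(a) and stochasticity give $\|P^{l_0}y-\lambda^{l_0}y\|_\infty\le C\eta$. Comparing the two expressions for $P^{l_0}y$ shows that $\|\tilde y-y\|_\infty\le C\eta$.

*Propagation.* By Lemma 1(b,d), some $x\in\mathcal B_0$ satisfies $\|Px-ay\|_n\le C\eta$, where $a=\lambda\gamma\|\mu\|_\infty$. The vectors $v_\pm=\phi(\pm Px)\in\mathcal B_1$ are within $C\eta=o(a)$ of $a(\mathbf 1\pm y)/2$ in $\|\cdot\|_n$. They are non-negative, so $P^{K-5}v_\pm\in\mathcal B_{K-4}$. The decomposition above gives
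$$P^{K-5}v_\pm=t_\pm\mathbf 1\pm s_\pm\tilde\lambda^{K-5}\tilde y+O\big(\sqrt n(C\eta)^{K-5}\big),\qquad t_\pm,s_\pm=(\tfrac12+o(1))a.$$
Solve these two equations for $\mathbf 1$ and $\tilde y$. Since $K\eta=o(1)$, both lie in $C\Lambda\mathcal B_{K-4}$ up to a negligible error.

*The last three steps.* The following identities are exact:
$$\mathbf 1=\phi(P\mathbf 1),\qquad y=\phi\big(P(2\tilde y/\tilde\lambda+\mathbf 1)\big)-\phi\big(P(2\tilde y/\tilde\lambda-\mathbf 1)\big)-\phi(P\mathbf 1).$$
They give $\mathcal Q\subset C\Lambda\mathcal B_{K-3}$ up to a negligible error. They also hold with $y/\lambda$ in place of $\tilde y/\tilde\lambda$, so $\mathcal Q\subset C\,\mathrm{ac}\,\phi(P\mathcal Q)$. Two more layers give $\mathcal F\subset C\Lambda\mathcal B_{K-2}$ and $\mathcal T\subset C\Lambda\mathcal B_{K-1}$. The errors remain negligible, because $P$ and $\phi$ are contractions in sup norm. ∎

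### D.2 Many directions at low cost

A *$k$-frame of cost $B$* is a matrix $\Psi$ with $n$ rows $\Psi_i$ and between $k$ and $4k$ columns, such that:

- $\|\Psi\|_2\lesssim\sqrt n$;
- $\|\Psi_i\|_2\gtrsim\sqrt k$ for all but two $i$;
- $\Psi\theta\in B\|\theta\|_2P\mathcal T$ for all $\theta$.

**Proposition 2.** *With probability $1-o(1)$:*

*(a) For $\ln^4n\le k\le1/\varepsilon$, there is a $k$-frame of cost $C\Delta k^2$.*

*(b) Every $x\in\mathbb R^n$ lies in $\tilde O(\Delta)\|x\|_2\mathcal T$.*

*(c) For $(\ln n)^C\le k\le n$, there is a $k$-frame of cost $\tilde O(\Delta^{3/2}\sqrt k)$.*

Identifying nodes through the degrees of their neighbours is a classical idea (Babai et al., 1980; Ding et al., 2021). We combine it with random Fourier features (Rahimi and Recht, 2007). The square-root cost of memorisation in ordinary networks appears in Bubeck et al. (2020).

*Proof of (a).* Let the columns $\Phi_a$ of $\Phi$ be the hats of the $k$-grid evaluated at $u$. Put
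$$\Psi=\sqrt k\,\varepsilon^{-1}P\Pi^\perp\Phi .$$
The row sums of $\Phi$ are 1, and its column sums are at most $Cn\ln n/k$ by Lemma 1(c). Hence $\|\Phi\|_2\lesssim\sqrt{n/k}$ and $\|\Psi\|_2\lesssim\sqrt n$.

The vector $\Phi\theta$ is a piecewise linear function of $u$, interpolated linearly between $J_-$ and $J_+$. Its slope has total variation at most $C\|\theta\|_1k/\varepsilon$. Writing it as a sum of hinges shows that $\Pi^\perp\Phi\theta\in C(k/\varepsilon)\|\theta\|_1\mathcal F$. Thus
$$\Psi\theta\in C\Delta k^2\|\theta\|_2P\mathcal F.\tag{7}$$

It remains to prove
$$\|\Psi_i-\Psi_{i'}\|_2^2\ge ck/\ln n\qquad\text{for }i\ne i',\ y_i=y_{i'},\tag{8}$$
since this leaves at most one short row in each community.

Condition on $\mathcal G$, and assign each $j\in M$ to a hat whose value at $u_j$ is at least $\frac12$. We have $|M|\ge c\Delta$, and each hat receives at most $C\Delta\ln n/k$ nodes. So at least $ck/\ln n$ hats receive $c\Delta/k$ nodes or more. Keep at least half of these hats, with disjoint supports.

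For the retained hats, the sums $\sum_{j\in M}\xi_j(\Phi_a)_j$ are independent. By the Paley–Zygmund inequality, each has modulus at least $c\sqrt{\Delta/k}$ with probability at least $3/16$. Except with probability $e^{-ck/\ln n}$, which is negligible, this happens for $ck/\ln n$ hats.

For each such hat, the first term of (3) has modulus at least $c\varepsilon/\sqrt k$. The error in (3) is $O(\eta\ln n/k+\varepsilon^2)$. So is $\mathrm{osc}(P\Pi\Phi_a)$, because $|y^\top\Phi_a|/n\le C\ln n/k$. Both are $o(\varepsilon/\sqrt k)$ in the given range of $k$. The corresponding coordinates of $\Psi_i-\Psi_{i'}$ therefore have modulus at least $c$. A union bound proves (8).

*Proof of (b).* Take $\Psi$ from (a) with $k=\lceil\ln^4n\rceil$, and append the column $u$ to obtain a matrix $Z$. By (8) and Lemma 1(a), distinct rows of $Z$ are at distance at least $\lambda$. By Lemmas 1 and 2, every column has oscillation and $\|\cdot\|_n$-norm $\tilde O(1)$. Hence all entries of $Z$ are $\tilde O(1)$.

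Draw $w\sim\mathcal N(0,(\ln n)^2I)$ and a uniform phase $\vartheta\in[0,2\pi]$, and let
$$\chi=\sqrt2\cos(Zw+\vartheta\mathbf 1).$$
Then $\mathbb E\chi_i\chi_j=\exp(-(\ln n)^2\|Z_i-Z_j\|_2^2/2)$. Redefine $\chi=0$ on the event $\|w\|_\infty>\ln^2n$, which has negligible probability. The matrix $\Sigma=\mathbb E\chi\chi^\top$ satisfies $\frac12I\preceq\Sigma\preceq2I$.

On an interval $[-L,L]$, a smooth function satisfies
$$f(x)=f(-L)+f'(-L)\phi(x+L)+\int_{-L}^Lf''(t)\phi(x-t)\,dt.$$
So $\chi$ is a combination, of total weight $\tilde O(1)$, of $\mathbf 1$ and vectors $\phi(Zw-t\mathbf 1)$ with $|t|\lesssim1$. By (7), each of the latter has the form
$$\tilde O(\Delta)\,\phi(a),\qquad a\in P\mathcal F,\quad\|a\|_\infty\lesssim\varepsilon^2.\tag{9}$$
Thus $\chi\in\tilde O(\Delta)\mathcal T$. Finally, $x=\mathbb E[(\chi^\top\Sigma^{-1}x)\chi]$ and $\mathbb E|\chi^\top\Sigma^{-1}x|\le\sqrt2\|x\|_2$. Since $\mathcal T$ is compact and absolutely convex, (b) follows.

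*Proof of (c).* Let $\zeta=\varepsilon^{-1}P\Pi^\perp\chi$. Then $\zeta\in\tilde O(\Delta^{3/2})P\mathcal T$ and $\|\zeta\|_n\le C$. Applying $(\mathrm S_1)$ to (9) with $a'=0$ gives $\mathrm{osc}(P\chi)\lesssim\varepsilon$. Also $\mathrm{osc}(P\Pi\chi)\lesssim\varepsilon$. Hence $\|\zeta\|_\infty\lesssim1$.

The matrix $\Xi=\Delta P\Pi^\perp P^\top$ satisfies
$$\|\Xi\|_2\le C,\qquad\Xi_{ii}=\Delta\Big(\frac1{d_i}-\frac{1+u_i^2}n\Big)=1-\frac{p^2+q^2}{p+q}+o(1)\ge\frac\delta2,\tag{10}$$
and $\frac12\Xi\preceq\mathbb E\zeta\zeta^\top\preceq2\Xi$.

Now let $\Psi$ have $k$ independent copies of $\zeta$ as its columns. For $k\ge(\ln n)^C$, Hoeffding's inequality shows that all rows have squared norm at least $ck$ with probability $1-o(1)$.

For independent positive semidefinite $n\times n$ matrices $X_j$ of norm at most $b$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives $\mathbb E\|\sum X_j\|_2\le2\|\sum\mathbb EX_j\|_2+b\ln n$. Here it yields $\mathbb E\|\Psi\|_2^2\le C(k+n\ln n)$. So some realisation has both required norm properties. The cost follows from $\|\theta\|_1\le\sqrt k\|\theta\|_2$. ∎

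**Lemma 7.** *There are $L=(\ln n)^C$ and a constant $C_1$ with the following property. For $(\ln n)^{C_1}\le k\le\min\{N,n\}/(\ln n)^{C_1}$, there is a matrix $\Psi$ with at most $4k$ columns such that:*

- *$\|\Psi\|_2\le L\sqrt n$, and all but two rows have norm at least $\sqrt k/L$;*
- *$\psi(\Psi\theta)$ is within $2n^{-2}$ of $\mathcal H$ in sup norm whenever $\|\theta\|_2\le4L\ln n$.*

*Proof.* The range of $k$ is empty unless $G\ge\Delta$.

If $G\le\Delta^{5/3}$, then $N\le3\sqrt{G/\Delta}\le3\Delta^{1/3}$, and we use Proposition 2(a). Otherwise $N\le3G^2/\Delta^3$, and we use Proposition 2(c). Choose $L$ from the frame bounds. For large $C_1$, the cost multiplied by $4L\ln n$ is in both cases at most $c\min\{G,n^3\}$. Apply Lemma 6 and multiply the frame by $R^{-1}$. ∎

### D.3 Main proof

Constant outputs show that $\mathfrak R_{m,n}(\mathcal H)\ge(c/m)\,\mathbb E|\sum_i\sigma_i|\ge c/\sqrt m$. The last step is Hölder's inequality, since the sum has variance $v\in[m,2m]$ and fourth moment at most $4v^2$.

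Let $k=\lfloor\min\{N,m\}/(\ln n)^{C_1}\rfloor$. If $k<(\ln n)^{C_1}$, the preceding bound suffices. Otherwise take $\Psi$ from Lemma 7. Put $\tau=c/(L^2\sqrt{mk})$, and let $\theta(\sigma)$ be the projection of $\tau\Psi^\top\sigma$ onto the unit ball.

Fix $i$, let $x=\sum_{j\ne i}\sigma_j\Psi_j$, and let $\theta_\pm$ be the projections of $\tau(x\pm\Psi_i)$. Then
$$\mathbb E\,\sigma_i\psi(\langle\Psi_i,\theta(\sigma)\rangle)=p_0\,\mathbb E\big[\psi(\langle\Psi_i,\theta_+\rangle)-\psi(\langle\Psi_i,\theta_-\rangle)\big].$$
The bracket is non-negative, because projection onto a convex set is a monotone map.

Since $\|\Psi\|_F^2\le4kL^2n$, at least $n/3$ rows satisfy $k/L^2\le\|\Psi_i\|_2^2\le8L^2k$. For these rows,
$$\mathbb E\|x\|_2^2\le8L^2mk,\qquad\mathbb E\langle\Psi_i,x\rangle^2\le16L^4mk.$$
Recall that $k\le m$. For small $c$, Markov's inequality shows that, with probability at least $\frac12$, neither the projections nor the clippings are active. The bracket then equals $2\tau\|\Psi_i\|_2^2$.

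Using $(\frac1m+\frac1{n-m})p_0=\frac1n$, we conclude that
$$\mathfrak R_{m,n}(\mathcal H)\ge\frac{\tau k}{3L^2}-\frac4{n^2}\gtrsim\sqrt{\frac km}\gtrsim\min\Big\{1,\sqrt{\frac Nm}\Big\}.\qquad∎$$

## E Proof of Theorem 2: Label Complexity

Part (a) follows from (1), Theorem 1, and the identity $\mathbb E_T\widehat{\mathcal L}_m(h)=\mathcal L_n(h)$ for fixed $h$.

For (b), take $\Psi$ from Lemma 7 with the largest permitted $k$. Let $g$ be a standard Gaussian vector, and put
$$\theta=\frac{L\ln n}{\sqrt k}\,g,\qquad f=\Psi\theta,\qquad Y=\mathrm{sign}(f),$$
with $\mathrm{sign}(0)=1$. With probability $1-o(1)$ we have $\|\theta\|_2\le4L\ln n$. All but two coordinates of $f$ have standard deviation at least $\ln n$. Hence the expected fraction of nodes with $|f_i|<1$ is $o(1)$, and $\mathbb E\inf_h\mathcal L_n(h)=o(1)$.

Fix the internal randomness of the learner. Its prediction $\widehat Y\in\{\pm1\}^n$ is determined by $m$ binary answers, so it belongs to a fixed list of at most $2^m$ vectors.

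For each vector $v$ in the list, the function $g\mapsto v^\top\psi(f)/n$ is odd and $(L^2\ln n/\sqrt k)$-Lipschitz. By Gaussian concentration, the expected maximum over the list is at most $L^2\ln n\sqrt{2m/k}$. This is $o(1)$ if the constant in the theorem is large enough.

Since $\psi(f)$ agrees with $Y$ outside an expected fraction $o(1)$ of the nodes, $\mathbb E\,\widehat Y^\top Y/n\le o(1)$. The expected error on all nodes is therefore at least $\frac12-o(1)$. Removing the $m=o(n)$ labelled nodes changes it by $o(1)$. ∎

## F Proof of Theorem 3 and Corollary 1: Overfitting the Planted Labels

Let $y_T$ equal $y$ on $T$ and zero elsewhere. The vector $x=\Delta\Pi^\perp P^\top y_T$ satisfies $\|x\|_2\le C\sqrt{\Delta m}$ and $Px=\Xi y_T$. By Proposition 2(b),
$$v=\frac{16}\delta\,\Xi y_T-\frac4\lambda\,u\ \in\ \tilde O(\Delta^{3/2}\sqrt m)\,P\mathcal T.$$
By Lemma 6, some network has $Ro=v$ up to an error $n^{-2}$.

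Let $\Xi'$ be $\Xi$ with its diagonal set to zero, so that $\|\Xi'\|_2\le C$. Given either $i\in T$ or $i\notin T$, the set $T\setminus\{i\}$ is a uniform sample of at most $m$ of the other nodes. The mean and variance formulas for sampling without replacement bound the conditional second moment of $(\Xi'y_T)_i$ by
$$\Big(\frac m{n-1}\Big)^2(\Xi'y)_i^2+\frac m{n-1}\|\Xi'_i\|_2^2.$$
The average of this expression over $i$ is at most $Cm/n$. By Markov's inequality, the bound $\frac{16}\delta|(\Xi'y_T)_i|\le1$ fails on an expected fraction at most $Cm/n$ of $T$, and likewise of its complement.

Where the bound holds, (10) gives $y_iv_i\ge8-1-4-o(1)$ for $i\in T$, and $y_iv_i\le1-4+o(1)$ for $i\notin T$. Since $r_i=1+o(1)$, these training nodes have zero margin loss and these test nodes are misclassified. This proves Theorem 3.

For Corollary 1, note that $G=\Delta^{3/2}\sqrt m\,(\lambda\omega)^{K-K^*}$. Above $K^*+C\ln\ln n$, Theorem 3 applies. Below $K^*-C\ln\ln n$, the assumption $m\ge\Delta^{1/3}$ gives $N\le m/(\ln n)^{C'}$, where $C'$ can be made arbitrarily large by increasing $C$. Theorem 1 and (1) then give $\mathrm{Gap}\le o(1)$. ∎
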